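# Time-Optimal Leader Election in Smoothed Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time complexity of leader election in the smoothed population protocol model of Schwartzman and Sudo. In this model an adaptive adversary schedules $n$ agents, each interaction is replaced by a uniformly random one with probability $p$, and each interaction supplies one fair bit. Their protocol stabilizes in $O(p^{-2}n\log^3 n)$ steps, uses $O(\log^2 n\cdot\log(n/p))$ states, and needs constant-factor estimates of $n$ and $p$.

We give a protocol with $O(\log^3 n)$ states that stabilizes in $O(p^{-1}n\log n)$ steps, with high probability and in expectation, for every $0<p\le 1$. It needs a constant-factor estimate of $n$ and no information about $p$. Its running time is optimal, whatever the number of states. We also prove that if $p\le 1-n^{-1+\epsilon}$ for a constant $\epsilon>0$, then expected time $O(p^{-1}n^{2-\epsilon})$ requires $\Omega(\log n)$ states, although $O(\log\log n)$ states suffice when $p=1$. For constant $p<1$, a second protocol, which uses estimates of both $n$ and $p$, has $O(\log n)$ states and optimal expected time.

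## 1 Introduction

A population protocol [4] is run by $n$ anonymous finite-state agents. At each step a *scheduler* picks two agents, which read each other's states and update their own. The costs of a protocol are its number of states and the number of steps until its output can no longer change. In *leader election*, all agents start in the same state and exactly one must end up as the leader. If the pairs are chosen uniformly at random, the problem can be solved in $O(n\log n)$ expected steps with $O(\log\log n)$ states, and both bounds are optimal [1, 8, 18].

**Motivation.** Fast protocols typically rely on all agents interacting at about the same rate, which a physical system need not guarantee. Schwartzman and Sudo [16] therefore proposed a *smoothed* scheduler. An adaptive adversary chooses each interaction, and with probability $p$ its choice is replaced by a uniformly random pair. They built a phase clock for this scheduler and obtained leader election in $O(p^{-2}n\log^3 n)$ steps. The adversary can slow a broadcast to $\Theta(p^{-1}n\log n)$ steps, so their bound exceeds the broadcast time by a factor of $p^{-1}\log^2 n$. Their protocol must also be tuned to $p$, a property of the environment. We show that both costs can be avoided.

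**Our model and results.** We use the main model of [16]. Each interaction supplies one fair bit, and the agents know an upper bound on $n$ that is tight up to a constant factor.

| Protocol | Steps | States | Estimate of $p$ |
|---|---|---|---|
| [16] | $O(p^{-2}n\log^3 n)$, w.h.p. and expected | $O(\log^2 n\cdot\log(n/p))$ | needed |
| Theorem 10 | $O(p^{-1}n\log n)$, w.h.p. and expected | $O(\log^3 n)$ | not needed |
| Theorem 15 ($p\ge 1/n$) | $O(p^{-2}n\log n)$, expected | $O(\log n)$ | needed |

Theorem 10 is our main result: one protocol elects a leader in broadcast time for all $p>0$ at once. We complement it with two lower bounds, which hold even if $n$ and $p$ are known exactly.

- Every protocol needs $\Omega(p^{-1}n\log n)$ steps with probability $1-o(1)$ against some adversary (Theorem 11).
- Let $\epsilon>0$ be a constant and $p\le 1-n^{-1+\epsilon}$. Then expected time $O(p^{-1}n^{2-\epsilon})$ requires $\Omega(\log n)$ states (Theorem 14).

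The second bound shows that an $n^{-1+\epsilon}$ fraction of adversarial steps already slows every protocol with $o(\log n)$ states to $n^{2-o(1)}$ expected steps. For constant $p\in(0,1)$, Theorem 15 matches both lower bounds in expectation. We do not know whether the guarantee of Theorem 10 is possible with $o(\log^3 n)$ states. We do not treat the variant without random bits from the appendix of [16].

Our main protocol has no phase clock. It is built on a primitive that we call *label selection*. A few candidates draw random labels, and the population searches for a label that was drawn exactly once. Every part of this search is monotone, so extra interactions cannot delay it.

### 1.1 Related Work

Smoothed analysis is due to Spielman and Teng [17], and Dinitz et al. [12] applied it to dynamic networks. We know of no improvement on the bounds of [16] for the smoothed scheduler.

Under the uniform scheduler, the two-state protocol of [4] takes $\Theta(n^2)$ steps, which is optimal for a constant number of states [14]. Alistarh and Gelashvili [3] gave the first protocol with polylogarithmically many states and $n\,\mathrm{polylog}\,n$ steps. Later work [1, 2, 15, 19] led to the optimal protocol of Berenbrink, Giakkoupis and Kling [8].

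Several of our ingredients are known. Coin-flipping lotteries for choosing candidates appear in [1]. Splitting a token into two of half the weight is standard in majority protocols [2], and Doty and Graeber [13] similarly limit how far a random identifier spreads. Random signatures are used to detect duplicates in self-stabilizing protocols [6, 9]. As usual, we keep the protocol of [4] as a backup. Our second protocol combines the run-of-heads timer of [16] with the coin-flipping rounds of [2, 19]. Our contribution on the algorithmic side is the monotone selection procedure of Section 3, which combines $\Theta(\log n)$ uniqueness tests within a constant number of broadcast times.

Our time lower bound adapts the argument of Sudo and Masuzawa [18] for $p=1$. Our state lower bound uses the bottleneck and transition-ordering method of [10, 14], which gives $\Omega(\log\log n)$ states under the uniform scheduler [1]. Using spare agents to realize a formal sum of transitions also appears in lower bounds for threshold predicates [7, 11].

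## 2 Preliminaries

### 2.1 Population Protocols

A protocol has a finite state set $Q$, a common initial state, a transition function $Q\times Q\times\{0,1\}\to Q\times Q$, and an output function $Q\to\{L,F\}$. In an interaction $(u,v)$, the *initiator* $u$ and the *responder* $v$ apply the transition function to their states and a fresh fair bit. We then say that $u$ *meets* $v$. A *configuration* lists the states of all agents. It is *silent* if no interaction can change a state.

The agents know a number $n'$ with $n\le n'\le\kappa n$, for a constant $\kappa$. We assume that $n$ is sufficiently large. Logarithms are binary, and $[K]=\{1,\dots,K\}$. "With high probability" (w.h.p.) means with probability $1-O(n^{-\alpha})$, where $\alpha$ is any prescribed constant. Other constants may depend on $\alpha$ and $\kappa$, but never on $p$.

### 2.2 Schedulers

Let $0<p\le1$. Under the smoothed scheduler $\Gamma_p$, an adversary that sees the whole past proposes an ordered pair at each step. With probability $1-p$ this pair interacts. Otherwise the step is *random*, and a uniformly random ordered pair interacts. Our upper bounds hold for every adversary.

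**Continuous time.** Give each ordered pair an independent Poisson process of rate $1/(n-1)$, whose points we call *rings*. The $i$-th ring is the $i$-th random step. The adversarial steps preceding the next random step are executed immediately after it, and those preceding the first one are executed at time $0$. This does not change the law of the execution.

The rings after time $t$ are independent of the execution up to time $t$. An agent initiates rings with any given set of $x$ other agents at rate at least $x/n$. For $t\ge1$, with probability $1-e^{-\Omega(n)}$ there are fewer than $2nt$ rings by time $t$, and the first $\lceil4nt/p\rceil$ steps include at least $2nt$ random ones. Hence **whatever happens w.h.p. by time $O(\log n)$ happens w.h.p. within $O(p^{-1}n\log n)$ steps.**

### 2.3 Leader election

An agent is a leader if it outputs $L$. A configuration is *stable* if it has exactly one leader and no sequence of interactions and bits changes any output. A *leader election protocol* reaches a stable configuration with probability $1$ against every adversary. Its *stabilization time* is the number of steps until it first does so.

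### 2.4 One-way Epidemic

Angluin, Aspnes and Eisenstat [5] show that a value copied from responder to initiator reaches all of $m$ agents within $O(m\log m)$ uniformly random interactions, w.h.p. We use this in the following form.

**Lemma 1.** *Let $U$ be a set of $\Omega(n)$ agents holding values that never decrease. Suppose that after $u\in U$ meets $v\in U$, the value of $u$ is at least that of $v$. Then w.h.p., within time $O(\log n)$, every value in $U$ is at least the current maximum in $U$.*

*Proof.* The rings inside $U$ are uniformly random interactions of $U$ and occur at rate $\Omega(n)$. They suffice by [5], and other interactions do not lower any value. ∎

### 2.5 Concentration bounds

We use Chernoff bounds, also for trials whose conditional success probabilities have a common lower bound. We also use the following waiting bound. Suppose that at most $m$ tasks must be completed in sequence, and that the current task is always completed at conditional rate at least $\lambda$. The total time $X$ is dominated by a sum of $m$ independent exponential variables of rate $\lambda$. Markov's inequality for $e^{\lambda X/2}$ gives

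$$\Pr[X>t]\le 2^m e^{-\lambda t/2}.\tag{1}$$

## 3 Label selection for $\Gamma_p$

In label selection, some agents become *candidates*, each with a permanent positive label. Some others become *final relays*. A final relay holds a *report* $(c,g)$, consisting of a *count* $c$ and a *label* $g$, where $g=0$ means that it names no candidate.

**Definition 2.** A configuration is *settled* if the following hold.

1. There are $\Omega(n)$ final relays, and they all hold the same report $(c,g)$.
2. Exactly one candidate has label $g$.
3. No continuation creates a candidate or a final relay, or changes the report of a final relay.

### 3.1 Why existing algorithms are slow

The protocol of [16] lets each leader flip one coin per round. Two leaders stay tied for $i$ rounds with probability $2^{-i}$, so a high probability guarantee takes $\Omega(\log n)$ rounds. Each round must accommodate a broadcast. Even an ideal clock would therefore leave this approach at $p^{-1}n\log^2 n$ steps.

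We instead test $\Theta(\log n)$ labels in parallel. Agents can find evidence that a label was drawn, and evidence that it was drawn twice. Without a timeout, however, they cannot conclude that further evidence does not exist. So every proposed label is accompanied by a count of the evidence behind it, and larger counts win. A report with the largest possible count has missed nothing, and it is never overruled.

### 3.2 Our algorithm

Let $\ell=\lceil\log n'\rceil$, and let $A$ be a sufficiently large constant. Let $K$ be the least power of two that is at least $A\ell$, and let $b$ be the largest power of two that is at most $\log K$. Fix a constant power of two $D\ge32A(9+4\log(2D))$. Since $K\le4A\log n$,

$$\frac KD\,\bigl(9+4\log(2D)\bigr)\le\frac18\log n.\tag{2}$$

The labels are the elements of $[K]$. We cut them into $D$ equal *segments*, and cut each segment into *blocks* of $b$ labels. Let $I_d$ be the union of the first $d$ segments. For $j\in[K]$, let $h_j=\lfloor\log(2^\ell/(Kj^2))\rfloor$. Then

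$$\frac{n}{2Kj^2}\le2^{h_j}\le\frac{2^\ell}{Kj^2}.$$

Reports are compared lexicographically. The *merge* of $(c,g)$ and $(c',g')$ is $(c+c',\max\{g,g'\})$. An agent *draws* a number by collecting its bits, one per interaction that it initiates.

**Algorithm 1: Label selection.**

*Setup.* Each agent draws two bits and accordingly does one of the following.

- It becomes a *blank*.
- It draws a block and becomes an *inspector* of that block.
- It draws $d\in[D]$ and one more bit, and becomes either a *reader* of index $d$ or a *relay* of index $d-1$.
- It draws $\ell+3-\log K$ bits. If all are heads, it draws a label and becomes a *candidate*. Otherwise it becomes a relay of index $D$, that is, a *final relay*.

*After the setup*, an initiator acts according to its role.

1. **Candidate with label $g$.** The $j$-th time it meets a blank, for $j\le K$, it draws a bit $\beta$ and turns the blank into a *token* $(g,j,\beta,h_j)$. These $K$ bits are its *fingerprint*. It does not store them.
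2. **Token $(g,j,\beta,h)$.** If $h>0$ and it meets a blank, both become $(g,j,\beta,h-1)$. A token with $h=0$ is a *leaf*. A leaf that meets a leaf with the same $g$ and $j$ and the opposite bit raises a permanent alarm flag. A leaf *shows* $2$ if its flag is raised, and $1$ otherwise.
3. **Inspector of block $B$.** It holds $z\in\{0,1,2\}^B$, initially zero. On meeting a leaf with label $g\in B$, it raises $z(g)$ to the value shown, if that is larger. Its report has count $\sum_{g\in B}z(g)$. The label of its report is the largest $g$ with $z(g)=1$, or $0$ if there is none.
4. **Reader of index $d$.** It draws a *guess* in $\{0,\dots,4K-1\}$. It waits to meet a relay of index $d-1$ whose count equals the guess, and copies that report. Then it goes through the blocks $B$ of segment $d$ in order. For each, it draws a guess in $\{0,\dots,4b-1\}$, waits to meet an inspector of $B$ whose count equals the guess, and merges that report into its own. After the last block it is *finished*.
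5. **Relay of index $d$.** It holds a report, initially $(0,0)$. On meeting a relay or a finished reader of index $d$ with a larger report, it copies that report. Final relays ignore reports with label $0$.

Two features of the algorithm matter for its speed. First, the guesses stop the adversary from spoiling the readers with stale reports: a reader that guesses correctly accepts only complete information. Second, bit $j$ of a fingerprint gets a share of tokens proportional to $1/j^2$. Two fingerprints usually differ early, so evidence of a repeated label is usually plentiful.

### 3.3 Analysis

Only initiators use random bits. We may therefore give every agent an infinite random *tape* in advance, independent of the rings, from which it reads its bits in order. The tapes determine all roles, labels, fingerprints and guesses, whatever the schedule.

**Soundness.** The *status* $\sigma(g)$ of a label $g$ is $0$ if no candidate has label $g$. It is $2$ if two candidates with label $g$ have different fingerprints, and $1$ otherwise. For $I\subseteq[K]$, let $w(I)=\sum_{g\in I}\sigma(g)$. Let $\gamma(I)$ be the largest label of status $1$ in $I$, or $0$ if there is none.

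A report $(c,g)$ on $I$ is *sound* if either $c<w(I)$ or $(c,g)=(w(I),\gamma(I))$. In the second case it is *complete*. An inspector reports on its block, a relay of index $d$ on $I_d$, and a reader on the union of the sets it has processed.

**Lemma 3.** *For all tapes and schedules, every report is sound. A complete report held by an inspector or a relay never changes.*

*Proof.* A leaf with label $g$ shows at most $\sigma(g)$, because opposite bits at one position must come from different fingerprints. So an inspector always has $z\le\sigma$ on its block $B$, and its count equals $w(B)$ only if $z=\sigma$ there.

The report $(0,0)$ is sound on every set. The merge of sound reports on disjoint sets is sound on their union, since the counts add up to the total weight only if both reports are complete. Soundness follows by induction on the steps. Finally, every change increases the report of an inspector or relay, and the complete report is the largest sound one. ∎

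**Typical tapes.** If a label $g$ has at least two candidates, fix two of them by a rule that ignores their fingerprints. Let $J_g$ be the first position at which their fingerprints differ, reading further along the tapes if necessary. For all other labels let $J_g=1$. Call a reader of index $d$ *accurate* if its first guess is $w(I_{d-1})$ and its guess for each block $B$ is $w(B)$.

**Lemma 4.** *W.h.p. the tapes have the following properties.*

1. *At least $n/5$ agents become blanks. Each block has at least $n/(8K)$ inspectors. Each index has at least $n/(16D)$ relays.*
2. *There are at most $nK/2^{\ell+4}$ candidates, and some label has exactly one candidate.*
3. *$J_g\le K$ for all $g$, and $\sum_gJ_g\le2K$. In particular, $\sigma(g)=1$ if and only if $g$ has exactly one candidate.*
4. *Each index $d\in[D]$ has at least $n^{3/4}$ accurate readers.*

*Proof.* Property 1 follows from Chernoff bounds, which also give at least $n/(16D)$ readers of each index.

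The number $k$ of candidates is binomial with mean $\mu=nK/2^{\ell+5}$, and $K/(64\kappa)\le\mu\le K/32$. Thus $\mu/2\le k\le2\mu\le K/16$ w.h.p., for $A$ large enough. Reveal the labels one at a time. If no label occurs exactly once, then at least $k/2$ candidates repeat an earlier label. This has probability at most $2^k(k/K)^{k/2}\le2^{-k}$, which proves Property 2.

At most $K/32$ labels have two or more candidates. Their values $J_g$ are independent geometric variables with parameter $1/2$. Their sum exceeds $K$ with probability at most $\Pr[\mathrm{Bin}(K,1/2)<K/32]=e^{-\Omega(K)}$. The other labels contribute at most $K$. This proves Property 3.

The number of bits in the guesses of one reader is

$$\log(4K)+\frac{K}{Db}\log(4b)\le\log(4K)+\frac KD.\tag{3}$$

Condition on all roles and on the candidates' tapes. The correct guesses are then fixed, and they lie in the allowed ranges. By (2) and (3), each reader is accurate independently with probability at least $n^{-1/8}/(4K)$. A Chernoff bound gives Property 4. ∎

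For the rest of the section, fix tapes with these properties. The remaining probabilities refer to the rings.

**Spreading the evidence.**

**Lemma 5.** *W.h.p., by some time $t_1=O(\log n)$, every agent has finished its setup, every candidate has issued its $K$ tokens, and every token is a leaf.*

*Proof.* A setup takes $O(\log n)$ draws. By (1), all setups end w.h.p. within time $O(\log n)$.

A token issued for position $j$ gives rise to at most $2^{h_j}$ tokens. So the number of blanks ever used is at most

$$\frac{nK}{2^{\ell+4}}\sum_{j\in[K]}\frac{2^\ell}{Kj^2}\le\frac n8.$$

Once the setups are over, at least $n/5-n/8\ge n/16$ blanks are therefore available at all times.

Fix a candidate, a position $j$, and a root-to-leaf path in the binary tree of splits of that token. Completing this path takes at most $K+\ell$ successive meetings with blanks. Whichever agent is currently responsible has such a meeting at rate at least $1/16$. Apply (1) and take a union bound over the at most $n$ paths. ∎

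For a block $B$, define

$$\rho_B=\frac1{16K}\prod_{g\in B}\frac1{32J_g^4}.$$

**Lemma 6.** *W.h.p., at time $t_1+2K$, every block $B$ has at least $\rho_Bn$ inspectors with a complete report.*

*Proof.* We first show that w.h.p., at time $t_1+K$, each label $g$ with $\sigma(g)\ge1$ has a set $W_g$ of at least $n/(16KJ_g^4)$ leaves that show $\sigma(g)$.

If $\sigma(g)=1$, the leaves for position $1$ suffice. Otherwise let $j=J_g$. At time $t_1$ there are at least $n/(2Kj^2)$ leaves with label $g$ and position $j$ for each of the two bits. In the next $K$ time units, each leaf with bit $0$ independently initiates a ring with one of the leaves with bit $1$ with probability at least $1-e^{-1/(2j^2)}\ge1/(4j^2)$. The expected number of such leaves is at least $n/(8Kj^4)\ge n/(8K^5)$. A Chernoff bound gives the claim.

Now fix the sets $W_g$. In the following $K$ time units, a given inspector initiates a ring with a member of $W_g$ with probability at least $1/(32J_g^4)$. These events concern disjoint sets of ordered pairs, so they are independent over labels and inspectors. An inspector that does this for every $g$ in its block with $\sigma(g)\ge1$ has a complete report.

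The expected number of such inspectors of $B$ is at least $2\rho_Bn$. Since $J_g\le K$ and $b\le\log K$, we have $\rho_Bn\ge n\,2^{-O(\log^2K)}\ge\sqrt n$. A Chernoff bound and a union bound over the blocks finish the proof. ∎

**Collecting the reports.** A single reader is unlikely to meet all the inspectors it needs in logarithmic time. The next lemma shows that it does so with probability at least $n^{-1/4}$, and one success is enough.

**Lemma 7.** *Let $d\in[D]$. Suppose that at time $t$ the conclusions of Lemmas 5 and 6 hold, and all relays of index $d-1$ have complete reports. Then w.h.p. all relays of index $d$ have complete reports by time $t+O(\log n)$.*

*Proof.* List the tasks of an accurate reader of index $d$ in order. A task is to draw one bit, to obtain a relay's report, or to obtain an inspector's report. There are $O(\log n)$ tasks. Call a ring initiated by the reader *suitable* for a task as follows.

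- For drawing a bit, every ring is suitable.
- For the relay's report, the responder must be a relay of index $d-1$.
- For a block $B$, the responder must be an inspector of $B$ whose report was complete at time $t$.

A suitable ring occurs in a given unit of time with probability at least $1/2$, $1/(32D)$ and $\rho_B/2$, respectively.

Call the reader *lucky* if, for every $i$, a ring suitable for task $i$ occurs in the $i$-th unit of time after $t$. By induction, a lucky reader has completed at least $i$ tasks after $i$ units. Indeed, when the suitable ring occurs, either task $i$ is already done or that ring completes it. Other interactions cannot undo a task. By Lemma 3, an accurate reader accepts only complete reports, so it finishes with the complete report on $I_d$.

Let $\pi$ be the probability of being lucky, and let $G$ be segment $d$. By (3) and the definition of $\rho_B$,

$$\log\frac1\pi\le\log(4K)+\frac KD+\log(32D)+\frac K{Db}\log(32K)+\frac{5K}D+4\sum_{g\in G}\log J_g.$$

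We have $\log(32K)\le3b$. By Lemma 4, the average of $J_g$ over $G$ is at most $2D$, so concavity gives $\sum_{g\in G}\log J_g\le(K/D)\log(2D)$. Using (2),

$$\log\frac1\pi\le\log(128DK)+\frac KD\bigl(9+4\log(2D)\bigr)\le\frac14\log n.$$

Different readers initiate different pairs, so they are lucky independently. One of the $n^{3/4}$ accurate readers is therefore lucky, except with probability $e^{-\sqrt n}$.

The relays of index $d$ meet this reader at total rate $\Omega(1)$, so w.h.p. one of them copies its report within time $O(\log n)$. Lemma 1 then spreads the report to all of them. For $d=D$ the report is not ignored, because $\gamma([K])\ne0$ by Lemma 4. ∎

We can now state the guarantee of the primitive.

**Theorem 8.** *Algorithm 1 does not depend on $p$. It has $O(\log^3n)$ states, of which candidates use $O(\log^2n)$. W.h.p. it reaches a settled configuration by time $O(\log n)$.*

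*Proof.* The setup needs $O(K)$ states. Candidates and relays need $O(K^2)$, tokens need $O(K^2\ell)$, and inspectors need $(K/b)3^b=O(K^3)$. A reader needs $O(K)$ states before it copies a report. Afterwards it stores a block, a report, and a partial or full guess, which gives $O((K/b)\cdot K^2\cdot b)=O(K^3)$ states.

Relays of index $0$ have complete reports from the start. Apply Lemmas 4–6, and then Lemma 7 for $d=1,\dots,D$. W.h.p., by time $O(\log n)$, all final relays hold $(w([K]),\gamma([K]))$, and exactly one candidate has label $\gamma([K])$.

At that point all setups are over and all fingerprints have been drawn. Hence $\sigma$ is the same for every choice of future bits. By Lemma 3, no continuation changes the report of a final relay. ∎

## 4 Leader election

We now let the selected candidate become the leader, and add a backup for the rare executions in which selection fails. Every agent gets two bits, $\mathit{slow}$ (initially $1$) and $\mathit{decided}$ (initially $0$). Every candidate also gets a bit $\mathit{alive}$ (initially $1$) and a pair $\mathit{view}$ (initially $(0,-1)$). A candidate cannot afford to store a whole report, so its view records only the count and how the reported label compares with its own.

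**Algorithm 2: Leader election.** In an interaction $(u,v)$, run Algorithm 1 and then apply these rules.

1. If both agents have $\mathit{slow}=1$, set $u.\mathit{slow}\gets0$.
2. If $u$ is a final relay whose report has a nonzero label, or if $v.\mathit{decided}=1$, set $u.\mathit{decided}\gets1$.
3. If $u$ and $v$ are alive candidates with the same label, set $u.\mathit{alive}\gets0$.
4. If $u$ is a candidate with label $g_u$ and $v$ is a final relay with report $(c,g)$, replace $u.\mathit{view}$ by the lexicographic maximum of $u.\mathit{view}$ and $(c,\operatorname{sign}(g-g_u))$.

*Output.* An undecided agent is a leader if and only if $\mathit{slow}=1$. A decided agent is a leader if and only if it is an alive candidate whose view has sign $0$.

These rules do not affect Algorithm 1. The protocol has $O(\log^3n)$ states, because only candidates store a view, and a view has $O(K)$ values.

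**Lemma 9.** *From every reachable configuration, Algorithm 2 reaches a stable configuration within $O(p^{-1}n^3\log^3n)$ expected steps.*

*Proof.* Every rule moves the variables it changes in one direction, so no agent returns to an earlier state. Hence at most $n|Q|$ steps change a state. In a configuration that is not silent, the next step changes a state with probability at least $p/(2n^2)$. A silent configuration is therefore reached within $2n^3|Q|/p$ expected steps. It remains to show that it has exactly one leader.

In a reachable silent configuration, exactly one agent has $\mathit{slow}=1$, and all agents agree on $\mathit{decided}$. If they are undecided, we are done.

Otherwise some final relay has accepted a report. All final relays then hold the same report $(c,g)$, with $g\ne0$, and it is the largest that any of them has held. A nonzero label enters a report only through a token, so there is a candidate with label $g$. By Rule 3, exactly one such candidate is alive. The map $(c,g)\mapsto(c,\operatorname{sign}(g-g_u))$ is nondecreasing, so by silence every candidate $u$ has view $(c,\operatorname{sign}(g-g_u))$. The alive candidate with label $g$ is thus the only leader. ∎

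**Theorem 10.** *Given $n'$ with $n\le n'\le\kappa n$, Algorithm 2 is a leader election protocol with $O(\log^3n)$ states that does not depend on $p$. For every $0<p\le1$ and every adaptive adversary, it stabilizes under $\Gamma_p$ in $O(p^{-1}n\log n)$ steps, with high probability and in expectation.*

*Proof.* Lemma 9 gives stabilization with probability $1$. By Theorem 8, w.h.p. the configuration is settled by time $O(\log n)$, with some report $(c,g)$. By (1) and Lemma 1, within a further time $O(\log n)$, w.h.p. every candidate meets a final relay and every agent becomes decided.

From then on no view can change. The only candidate with label $g$ is the only one whose view has sign $0$, and Rule 3 never applies to it. The configuration is therefore stable. By Section 2.2, this takes $O(p^{-1}n\log n)$ steps w.h.p.

For the expectation, take $\alpha\ge4$. By Lemma 9, the executions that are not yet stable contribute a further $O(n^{-4}\cdot p^{-1}n^3\log^3n)=o(1/p)$ steps. ∎

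## 5 Lower bounds

In this section the protocol may depend arbitrarily on $n$ and $p$.

### 5.1 Time

**Theorem 11.** *For every $0<p\le1$ and every leader election protocol, there is an adversary against which the stabilization time exceeds $t=\lfloor p^{-1}n\ln n/40\rfloor$ with probability $1-o(1)$.*

*Proof.* The adversary always proposes the same pair $(a,a')$. With probability $1-o(1)$, the number $m$ of random steps among the first $t$ is at most $n\ln n/20$. Condition on their positions.

Each agent other than $a,a'$ takes part in no interaction with probability $(1-2/n)^m\ge n^{-1/10-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $\sqrt n$ agents are untouched with probability $1-o(1)$.

For an agent $v$, start with $U_v=\{v,a,a'\}$ and scan the $t$ steps backwards. Whenever an interaction involves a member of $U_v$, mark it and add both participants to $U_v$. Adversarial steps add nobody. If $|U_v|=j$, a random step adds an agent with probability at most $2j/n$. For $f(j)=j(j+1)(j+2)$, each random step thus multiplies the expectation of $f(|U_v|)$ by at most $1+6/n$. At the end this expectation is at most $60n^{3/10}$, so $\Pr[|U_v|>\sqrt n]\le60n^{-6/5}$. With probability $1-o(1)$, all the sets $U_v$ have size at most $\sqrt n$.

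Suppose that both events hold and that $v$ is the only leader after step $t$. The untouched agents share one state, so they are all followers. Replay the interactions marked for $v$, with the same bits, on $|U_v|$ untouched agents. One of them reaches the state of $v$ and becomes a leader. So the configuration after step $t$ is not stable, and neither is any earlier one. ∎

### 5.2 States

Fix a leader election protocol with $s$ states. A state is *producible from* a set $H$ if it lies in the closure of $H$ under taking outputs of transitions. We discard the states that are not producible from the initial state, which only strengthens the bound below. Both outputs must occur, so $s\ge2$.

We treat configurations as vectors of counts. There are $2s^2$ transitions, each given by two input states and a bit. Each changes every count by at most $2$. Set

$$a=8s^2,\qquad N=2^{6s},\qquad M=2^{9s},$$

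so that $N\ge6^s+a3^s+a$ and $(M-1-sN)/(2s^2)\ge N$. A configuration is *full* if every state has count greater than $M$. A step is a *bottleneck* if both input states have count at most $M$ just before it.

**Lemma 12.** *Every path from a reachable full configuration $x$ to a stable configuration $y$ contains a bottleneck.*

*Proof.* Let $H=\{q:y(q)>2^s\}$. A state producible from $H$ has a derivation of depth less than $s$, so it can be produced from at most $2^s$ agents with states in $H$. The configuration $y$ contains such agents, and they are followers. Since $y$ is stable, no leader state is producible from $H$.

Suppose that some path from $x$ to $y$ has no bottleneck. We show that $x$ can then reach a configuration supported on $H$. As $p>0$, the protocol would have positive probability of staying leaderless forever, a contradiction.

*Ordering the rare states.* Let $\Delta=\{q:y(q)\le N\}$. We order $\Delta$ as $d_1,\dots,d_k$ and find transitions $\theta_1,\dots,\theta_k$, each used at least $N$ times on the path, with the following property. Exactly one of the two inputs of $\theta_i$ lies in $\Delta_i=\{d_1,\dots,d_i\}$, this input is $d_i$, and no output lies in $\Delta_i$.

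We work downwards from $\Delta_k=\Delta$. The total count of $\Delta_i$ starts above $M$ and ends at most at $sN$. Just after it exceeds $M$ for the last time, it is at least $M-1$. From then on, a step with both inputs in $\Delta_i$ would be a bottleneck. So at least $M-1-sN$ steps have one input and no output in $\Delta_i$. Some transition accounts for at least $N$ of them. Call it $\theta_i$, call its input in $\Delta_i$ the state $d_i$, and remove $d_i$ to get $\Delta_{i-1}$.

The $\theta_i$ are distinct. The effect $\delta_i$ of $\theta_i$ on the counts is $-1$ at $d_i$ and $0$ at $d_1,\dots,d_{i-1}$.

*The target.* By this triangular form, we can successively choose integers $m_1,\dots,m_k$ such that $y'=y+\sum_im_i\delta_i$ vanishes on $\Delta\setminus H$ and agrees with $y$ on $\Delta\cap H$. They satisfy $|m_i|\le2^s+2\sum_{j<i}|m_j|$, so $|m_i|\le2^s3^{i-1}$. Outside $\Delta$ we have $y'\ge N-6^s$. Thus $y'$ is a configuration supported on $H$.

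*The end of the new path.* Let $r_i=a3^{i-1}$ and $y_i=y'-\sum_{j>i}r_j\delta_j$, so that $y_k=y'$. For $j\le i$ we have $y_i(d_j)=y'(d_j)\ge0$. For $j>i$ we have

$$y_i(d_j)\ge r_j-2\sum_{l<j}r_l=a.$$

Outside $\Delta$ we have $y_i\ge N-6^s-a3^s\ge a$.

We can go from $y_{i-1}$ to $y_i$ by applying $\theta_i$ exactly $r_i$ times. Indeed, $y_{i-1}(d_i)\ge r_i$, and the other input has count at least $a$ at both ends, hence throughout. So $y_0$ can reach $y'$, and all counts in $y_0$ are at least $a$.

*The beginning of the new path.* Count how often the original path uses each transition, and add $m_i-r_i$ to the entry of $\theta_i$. Since $|m_i|+r_i\le N$, the resulting integer vector $u$ is nonnegative. Its total effect is $y_0-x$.

Let $Z\ge1$ be an integer upper bound on the entries of $u$. For $t=0,\dots,Z-1$, move from the usage vector $\lfloor tu/Z\rfloor$ to $\lfloor(t+1)u/Z\rfloor$, applying each transition at most once. During this move the usage vector stays within $1$ of $tu/Z$ in each entry. The counts therefore stay within $4s^2$ of a convex combination of $x$ and $y_0$. So all counts are at least $a-4s^2\ge2$, and every transition is applicable. Hence $x$ can reach $y_0$, and then $y'$. ∎

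**Lemma 13.** *If $(1-p)n\ge2^{28s}$, an adversary can reach a full configuration with probability at least $3/4$.*

*Proof.* Order the states as $q_1,\dots,q_s$, where $q_1$ is initial and $q_{i+1}$ is an output of a transition with inputs among $q_1,\dots,q_i$. Let $G_i=2M\cdot16^{s-i}$. The adversary works inside a fixed group of $G_1\le2^{13s}$ agents.

Suppose that the group has at least $G_i$ agents in each of $q_1,\dots,q_i$. The adversary forms $G_i/4$ disjoint pairs with the inputs that produce $q_{i+1}$, and proposes each pair until it interacts. At least $G_i/2$ agents of each earlier state are left alone. Each pair gets the required bit with probability at least $1/2$. So at least $G_i/16=G_{i+1}$ copies of $q_{i+1}$ appear, except with probability $e^{-G_i/64}$. These failure probabilities sum to less than $1/8$.

The construction takes at most $G_1$ adversarial steps, and hence at most $G_1/(1-p)$ random steps in expectation. The probability that a random step touches the group in this period is at most $2G_1^2/((1-p)n)\le1/8$. If nothing fails, every state ends with count at least $G_s>M$. ∎

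**Theorem 14.** *Consider a leader election protocol with $s$ states, where $p>0$ and $(1-p)n\ge2^{28s}$. Some adversary makes its stabilization time at least $p^{-1}n^22^{-21s}$ with probability at least $1/2$.*

*In particular, fix $\epsilon>0$ and let $0<p\le1-n^{-1+\epsilon}$. A protocol with expected stabilization time $O(p^{-1}n^{2-\epsilon})$ against every adversary has at least $(\epsilon/28)\log n$ states.*

*Proof.* The adversary first applies Lemma 13. A full configuration has many leaders, so the execution has not yet stabilized. From then on the adversary proposes two agents in a most frequent state. That state has count at least $n/s>M$, so only random steps can be bottlenecks.

At most $sM$ agents are in states of count at most $M$. Each step is therefore a bottleneck with probability at most

$$\frac{p(sM)^2}{n(n-1)}\le\frac{p\,2^{20s}}{n^2}.$$

With probability at least $3/4$, none of the next $\lfloor p^{-1}n^22^{-21s}\rfloor$ steps is a bottleneck. Lemma 12 gives the first claim.

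If $s<(\epsilon/28)\log n$, the first claim applies and gives expected time at least $\frac12p^{-1}n^{2-3\epsilon/4}$. This proves the second claim. ∎

## A Leader election with $O(\log n)$ states

Here we show that Theorem 14 is tight for constant $p$. Assume that $p\ge1/n$ and that the agents know $p'$ with $p'\le p=O(p')$. Let

$$\tau=\lceil A'n'\ell/p'\rceil,\qquad S=\lceil\log(6\tau)\rceil,\qquad R=100\ell,$$

where $A'$ is a sufficiently large constant. Note that $S\le3\log n$.

Each agent draws one bit and becomes a *timer* or a *carrier*. A timer holds $\mathit{run}\in\{0,\dots,S\}$, initially $0$. A carrier holds a *value* $(r,\beta)\in\{0,\dots,R\}\times\{0,1\}$, initially $(0,0)$, where $r$ is its *round*. Values are ordered lexicographically. Some carriers are marked as candidates. To *enter* round $r$, a carrier takes the value $(r,\beta)$, where $\beta$ is a fresh bit if it is a candidate and $0$ otherwise.

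**Algorithm 3.** In an interaction $(u,v)$:

1. If $u$ is a timer with $\mathit{run}<S$, it draws a bit. It increments $\mathit{run}$ on heads and resets it to $0$ on tails.
2. If $u$ is a carrier in round $r$ and $v$ is a timer with $\mathit{run}=S$, a *tick* occurs and $v$ resets $\mathit{run}$. If $r=0$, then $u$ becomes a candidate. If $r<R$, then $u$ enters round $r+1$.
3. If both are carriers and $u$ is not a candidate, $u$ takes the larger of the two values.
4. If both are carriers and $u$ is a candidate, then $u$ enters the round of $v$ if that round is larger. Otherwise, if $v$ has a larger value or is a candidate with the same value, $u$ resigns and takes the value of $v$.

The bits $\mathit{slow}$ and $\mathit{decided}$ work as in Algorithm 2, except that $\mathit{decided}$ is first set by becoming a candidate. A decided agent is a leader if and only if it is a candidate.

**Theorem 15.** *Let $p\ge1/n$, and suppose that $n$ and $p$ are known up to constant factors. Algorithm 3 is a leader election protocol with $O(\log n)$ states and expected stabilization time $O(p^{-2}n\log n)$ under $\Gamma_p$. For constant $p\in(0,1)$, this expected time is asymptotically optimal, and so is the number of states needed to attain it.*

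*Proof.* There are $O(S+R)=O(\log n)$ states. The optimality claims follow from Theorems 11 and 14 once the time bound is proved.

*Correctness.* Only candidates create values of the form $(r,1)$. A candidate resigns only on seeing a larger value of this form, or another candidate with its own value. By induction, after the first tick there is always a candidate, and the largest value among candidates never decreases and is at least every value $(r,1)$ created so far.

Call a configuration *final* if all agents have roles and are decided, no carrier is in round $0$, and there is exactly one candidate. A final configuration is stable, since no candidate can be created and the last one cannot resign.

From any reachable configuration, the expected time to stabilize is $O(n^4\log n)$. All roles are chosen within $O(n^2/p)$ expected steps. If they are all equal, no tick ever occurs, and the $\mathit{slow}$ bits elect a leader within another $O(n^2/p)$. Otherwise a tick occurs within $O((2^Sn+n^2)/p)$ expected steps. After that, in any configuration that is not final, some interaction makes an agent decided, raises a value, or causes a resignation. There are $O(nR)$ such events in total, and each takes $O(n^2/p)$ expected steps.

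*A good event.* An *attempt* starts when a timer with $\mathit{run}=0$ draws a bit, and it ends with tails or with a tick. Apply (1) and Lemma 1 with a union bound. With probability $1-O(n^{-5})$, for every $t\le n^4$, the following happen within $\tau$ steps after step $t$.

- All agents have roles, with at least $n/3$ of each kind.
- Every attempt in progress at step $t$ ends.
- All carriers reach the largest round held at step $t$, and $\mathit{decided}$, if set, reaches everyone.
- If all agents had roles and all carriers shared one round at step $t$, then a tick occurs or all carriers reach the largest value held at step $t$.

*Isolated ticks.* Number the attempts by their starting steps, and sample their bits in advance. Each attempt *succeeds*, by getting $S$ heads, independently with probability $2^{-S}$. Let $j_1<j_2<\cdots$ be the successful attempts, and let $t_i$ be the step at which attempt $j_i$ starts.

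Call gap $i$ *long* if $j_{i+1}-j_i>3\tau$. Gaps are long independently, each with probability at least $1-3\tau2^{-S}\ge1/2$. At most one attempt starts per step. So on the good event, if gap $i$ is long and $t_{i+1}\le n^4$, the $i$-th tick is followed by $2\tau$ steps without a tick, all before $t_{i+1}$.

Number the candidates in order of creation. Sample in advance the first bit $\xi(a,i)$ that candidate $a$ draws from the $i$-th tick on, before the next tick. These bits are independent of the attempts. Call an even $i\le R$ *isolated* if gaps $i-1$ and $i$ are both long.

Just before an isolated tick $i$, all carriers share a round $r$ with $1\le r<R$. In particular, no more candidates will be created. Within $\tau$ steps after the tick, each surviving candidate $a$ enters round $r+1$ with bit $\xi(a,i)$. Within $\tau$ more steps, the largest value reaches all carriers. Hence two candidates $a,a'$ with $\xi(a,i)\ne\xi(a',i)$ do not both survive.

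Fix $2\le m\le R$ and a pair $a<a'\le m$. Each even $i\le m$ is isolated and has $\xi(a,i)\ne\xi(a',i)$ with probability at least $1/8$, independently over $i$. Except with probability $m^2(7/8)^{\lfloor m/2\rfloor}$, every such pair is separated in this way. Each candidate is created by a tick, so there are then at most $m$ candidates in total. On the good event, the configuration is final by step $t_{m+1}$, provided that $t_{m+1}\le n^4$.

*The running time.* Let $a_m=4(m+1)2^S$. By a Chernoff bound, $j_{m+1}\le a_m$ except with probability $e^{-m}$. Between steps $\tau$ and $t_{m+1}$, at most $m$ timers have $\mathit{run}=S$, so each step ends an attempt with probability at least $p/8$. Let

$$T_m=\tau+\lceil16a_m/p\rceil=O(m\,p^{-2}n\log n)\le n^4.$$

Except with probability $e^{-m}$, by step $T_m$ either attempt $j_{m+1}$ has started or $a_m$ attempts have ended. If $j_{m+1}\le a_m$, then $t_{m+1}\le T_m$ in both cases. The stabilization time $T$ therefore satisfies

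$$\Pr[T>T_m]\le m^2(7/8)^{\lfloor m/2\rfloor}+2e^{-m}+O(n^{-5})\qquad(2\le m\le R).$$

For $m=R$ the right-hand side is $O(n^{-5})$. Summing these tail bounds, and using the $O(n^4\log n)$ bound after step $T_R$, gives $\mathbb E[T]=O(p^{-2}n\log n)$. ∎
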